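# Margin Maximization & Lossless Maximal Compression: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier can be judged by the *margins* it attains on its training data, or by the *information* its scores retain about those data. Nikolaou, Reeve & Brown showed that on a noiseless dataset the two criteria select the same models: a model is a *lossless maximal compressor* exactly when an invertible transformation of its scores maximizes the margins. We give a short proof of this theorem, in its full form for any finitely supported noiseless distribution. The proof compares three sets at each example: the examples sharing its score, those sharing its label and those sharing both. It starts from the definition of mutual information, uses no auxiliary lemma and settles both directions at once.

## 1 Introduction

What should the scores of an ideal classifier look like on its training set? *Margin theory* [12] asks that every example be classified correctly and confidently. The *information bottleneck principle* [15] asks that the scores keep what the features say about the label and discard everything else. Nikolaou, Reeve & Brown [10] formalized the second requirement as *lossless maximal compression*. Their main theorem states that on noiseless data the two requirements agree, up to an invertible transformation of the scores. Their proof first characterizes noiselessness and losslessness in terms of classification risk, and then treats the two implications separately.

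In this paper we obtain the theorem from a single observation. After a common shift, the three mutual informations that define lossless maximal compression are the average log-probabilities of *two sets and their intersection*. They are therefore equal exactly when the two sets always coincide, that is, when *equal scores and equal labels are the same thing*.

The theorem belongs to [10], and several ideas around it appear elsewhere. The closest later work is by Nikolaou [9], who shows that for a general loss a sufficient deterministic output of least complexity is a relabelling of the Bayes act. Specializing this to log-loss and noiseless labels gives a second route to the theorem. Kolchinsky, Tracey & Van Kuyk [6] had earlier noted that one-to-one transformations of a deterministic label occupy the corner of the information bottleneck curve, which amounts to one of the two implications. Fischer [5] studies the same three-way equality as *minimum necessary information*. That two random variables are relabellings of each other exactly when both conditional entropies vanish goes back to Shannon [14] (see [4] for a modern account). In clustering this fact underlies the *variation of information* [7, 8] and the *V-measure* [11]. Finally, the term-by-term comparison we use is the classical way of showing that a joint entropy dominates its marginal entropies, as in [1, Appendix A.1]. Our contribution is to reduce the whole theorem to that comparison.

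## 2 Background

### 2.1 Binary classification

Let $\mathcal X$ be a feature space and $\mathcal Y=\{-1,1\}$ the set of labels. A *model* is any function $f:\mathcal X\to[-1,1]$, and $f(x)$ is the *score* of $x$.

Throughout, $P$ is a finitely supported probability distribution on $\mathcal X\times\mathcal Y$, and $\Omega$ is the finite set of pairs $\omega=(x,y)$ of positive probability. We regard $X(\omega)=x$, $Y(\omega)=y$ and $F(\omega)=f(x)$ as random variables (RVs) on $\Omega$, and write $\mathbb E$ for expectation under $P$. A *dataset* $\mathcal S=((x^i,y^i))_{i=1}^n$ is identified with its empirical distribution, which gives each example weight $1/n$.

### 2.2 Information theory

For RVs $U$ & $V$ on $\Omega$, define the positive functions
$$
p_U(\omega)=P\big(U=U(\omega)\big),\qquad p_{UV}(\omega)=P\big(U=U(\omega),\,V=V(\omega)\big).
$$
*Mutual information* and *conditional entropy* [13, 3] are defined by
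$$
I(U;V)=\mathbb E\log\frac{p_{UV}}{p_U\,p_V},\qquad H(V|U)=\mathbb E\log\frac{p_U}{p_{UV}}. \tag{1}
$$
These are the usual sums over pairs of values, written as expectations. We need nothing from information theory beyond Eq. (1).

### 2.3 Margin maximization

The *functional margin* of a scoring function $h$ on an example $(x,y)$ is $y\,h(x)$. For scores in $[-1,1]$ it is at most $1$. As in [10], a *margin maximizer* on noiseless data is a function whose margin equals $1$ on every example, i.e.
$$
h(x)=y\quad\text{for all }(x,y)\in\Omega. \tag{2}
$$

## 3 Lossless maximal compression & margin maximization

### 3.1 Datasets & models in terms of information

We recall the two notions from [10] that enter the theorem.

**Definition 1 (Noiselessness).** The distribution $P$ is *noiseless* if $H(Y|X)=0$.

In plain terms, each feature vector in the support carries a single label, since by Eq. (1) the condition holds exactly when $p_{XY}=p_X$ on $\Omega$. Eq. (2) can then be satisfied, so the models satisfying it are precisely those with the largest average margin, and also those with the largest minimum margin.

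**Definition 2 (Lossless Maximal Compression).** A model $f$ is *lossless* if $I(F;Y)=I(X;Y)$ and a *maximal compressor* if $I(F;X)=I(F;Y)$. It is a *lossless maximal compressor* (LMC) if it is both, i.e. if
$$
I(F;X)=I(X;Y)=I(F;Y).
$$

The first property says that the scores *drop nothing relevant to the label*, and the second that they *keep nothing irrelevant to it*.

### 3.2 Noiseless data: Equal scores & equal labels

We can now state the result. The equivalence of (i) & (iii) is Theorem 1 of [10], and (ii) is the condition through which we connect them.

**Theorem 1.** *For a noiseless dataset $\mathcal S$ and a model $f$, the following are equivalent.*

*(i) $f$ is an LMC of $\mathcal S$.*

*(ii) Two examples of $\mathcal S$ have the same score if and only if they have the same label.*

*(iii) $g\circ f$ is a margin maximizer on $\mathcal S$ for some invertible $g:[-1,1]\to\mathbb R$.*

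The complete proof is in Section A of the Supplementary Material, where it is given for an arbitrary finitely supported distribution.

On a dataset the proof is a counting argument. Let $a_i$ count the examples with the same score as example $i$, let $b_i$ count those with the same label, and let $c_i$ count those with both. Written out, the LMC condition becomes
$$
\prod_{i=1}^n a_i=\prod_{i=1}^n b_i=\prod_{i=1}^n c_i. \tag{3}
$$
Since $1\le c_i\le\min(a_i,b_i)$, this holds exactly when $a_i=b_i=c_i$ for every $i$, which is (ii). Condition (ii) in turn says that each score can be renamed, reversibly, as its label, which is (iii).

### 3.3 Noisy data: The hypothesis is needed

The proof uses noiselessness once, to evaluate $I(X;Y)$, and the theorem fails without it. Let $X$ be uniform on $\{-1,1\}$ and let $Y$ be $X$ with its sign flipped independently with probability $1/4$. The model $f(x)=x$ maximizes the average margin. However, $I(F;X)=\log 2$ while $I(F;Y)=\log2-H(Y|X)<\log 2$, so $f$ is not an LMC. More generally, for binary labels an LMC exists if and only if $H(Y|X)=0$ or $I(X;Y)=0$ [9, Proposition 4].

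## 4 A Worked Example

Take four distinct feature vectors with labels $(1,1,-1,-1)$. Table 1 evaluates Eq. (3) for four models. Losslessness corresponds to $\prod a_i=\prod c_i$ and maximal compression to $\prod b_i=\prod c_i$.

**Table 1.** The three products for four models of one noiseless dataset.

| Scores | $\prod a_i$ | $\prod b_i$ | $\prod c_i$ | Lossless | Maximal compressor |
|---|---|---|---|---|---|
| $(1,\,-1,\,1,\,-1)$ | 16 | 16 | 1 | No | No |
| $(0,\,0,\,0,\,0)$ | 256 | 16 | 16 | No | Yes |
| $(0.9,\,0.4,\,-1,\,-1)$ | 4 | 16 | 4 | Yes | No |
| $(0.2,\,0.2,\,0.7,\,0.7)$ | 16 | 16 | 16 | Yes | Yes |

**Zero training error is not enough:** The third model classifies every example correctly, but it gives the positive class two different scores and so is not an LMC.

**The transformation matters:** The fourth model is an LMC although its sign is wrong on half of the examples. Composing it with $g(s)=1.8-4s$ makes every margin equal to $1$.

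## 5 Discussion

We derived the equivalence of [10] by comparing two sets with their intersection. Table 2 lists the intermediate steps of the other routes we know, next to ours. Every route ends by extending a relabelling of the observed scores to $[-1,1]$, so that step is omitted.

**Table 2.** What each route establishes on the way to the theorem. The entry for [9] is based on the results stated in its main text; we have not consulted its appendices.

| Route | Intermediate steps |
|---|---|
| Nikolaou, Reeve & Brown [10] | Chain rule; a lemma on the zeros of $z\log(1/z)$; a lemma relating noiselessness to zero risk; a lemma relating losslessness to risk minimization, which builds its own transformation; a separate argument for each implication |
| Specializing Nikolaou [9] | Sufficiency as recoverability of the Bayes act (Proposition 1); a lower bound on the complexity of sufficient representations, with its equality case (Theorem 2); identification of the Bayes act with the label |
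| Assembling textbook facts [3, 14] | Chain rule, to reach $H(F\mid Y)=H(Y\mid F)=0$; a lemma equating zero conditional entropy with functional dependence; a check that the two resulting maps are mutually inverse |
| This paper | One term-by-term comparison of finite sums |

The third route is the nearest to ours, since its lemma can be proved by the same kind of comparison. Applying the comparison directly to Eq. (1) removes the need for the chain rule, the lemma and the pair of maps.

The argument also clarifies the scope of the theorem. It never uses that there are two classes, so it holds verbatim for any finite set of real labels, with Eq. (2) as the target. Moreover, by condition (ii), being an LMC depends only on *which training examples share a score*. Conclusions about unseen data therefore need further assumptions on the model family, such as those made in margin bounds [2, 12].

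## 6 Supplementary Material

### A. Proof

We prove the general form of the result, Theorem 2 of [10], with condition (ii) added. Theorem 1 follows by taking $P$ to be the empirical distribution of $\mathcal S$.

**Theorem 2.** *For a finitely supported noiseless distribution $P$ with support $\Omega$ and a model $f$, the following are equivalent.*

*(i) $f$ is an LMC of $P$.*

*(ii) For all $(x,y),(x',y')\in\Omega$, we have $f(x)=f(x')\iff y=y'$.*

*(iii) $g\circ f$ is a margin maximizer for $P$ for some invertible $g:[-1,1]\to\mathbb R$.*

*Proof.* **(i) ⇔ (ii).** Since $X$ determines $F$, we have $p_{FX}=p_X$. Since $P$ is noiseless, $\mathbb E\log(p_{XY}/p_X)=0$. Eq. (1) therefore gives
$$
I(F;X)=\mathbb E\log\frac1{p_F},\qquad I(X;Y)=\mathbb E\log\frac1{p_Y},\qquad I(F;Y)=\mathbb E\log\frac{p_{FY}}{p_F\,p_Y}.
$$
Adding $\mathbb E\log(p_F\,p_Y)$ to all three shows that (i) is equivalent to
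$$
\mathbb E\log p_Y=\mathbb E\log p_F=\mathbb E\log p_{FY}. \tag{4}
$$
At each $\omega\in\Omega$, the numbers $p_Y(\omega)$, $p_F(\omega)$ and $p_{FY}(\omega)$ are the probabilities of the set $\{Y=Y(\omega)\}$, the set $\{F=F(\omega)\}$ and their intersection. Hence $p_{FY}\le p_Y$ and $p_{FY}\le p_F$. The logarithm is strictly increasing and every point of $\Omega$ has positive probability. So Eq. (4) holds if and only if $p_Y=p_F=p_{FY}$ at every $\omega$, that is, if and only if the two sets coincide for every $\omega$. This is (ii).

**(ii) ⇔ (iii).** Condition (ii) says that the rule $f(x)\mapsto y$, for $(x,y)\in\Omega$, is a well-defined injection on the finite set $F(\Omega)$. By Eq. (2), condition (iii) says that this rule is the restriction of an invertible $g$. Any restriction of an invertible map is an injection. Conversely, any injection from a finite subset of $[-1,1]$ into $\mathbb R$ extends to a bijection $[-1,1]\to\mathbb R$, because the unused points on each side have the cardinality of the continuum. ∎

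### B. Choice of the transformation

The proof produces a bijection onto $\mathbb R$ in one direction and uses only injectivity in the other. Theorem 2 therefore holds whether "invertible" is read as bijective or as injective. It also covers the case in which only one class occurs.

Under the injective reading, two other choices of $g$ are available. To keep $g\circ f$ in $[-1,1]$ on all of $\mathcal X$, extend the rule to a bijection $[-1,1]\to[-1,1]$ in the same way. To obtain a formula, let $s_+\neq s_-$ be the scores of the two classes and take
$$
g(s)=\frac{2s-s_+-s_-}{s_+-s_-}.
$$
If only one label $y_0$ occurs, with score $s_0$, take $g(s)=s-s_0+y_0$.
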